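\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{asm}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathcal T}
\newcommand{\R}{\mathcal R}

\begin{document}

\title{Compression Strategy Selection at the Change-Point Oracle Rate: Log-Free High-Probability Regret for Every Profile of Segment Lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A client in federated knowledge distillation (FedKD) repeatedly chooses one of $S$ gradient compression strategies, whose rewards change during training. Liu et al.\ treat this choice as a multi-armed bandit with $M$ stationary segments $\T_1,\dots,\T_M$. They state a regret bound of $O(\sqrt{MT})$ over $T$ rounds, assuming that every strategy is sampled a constant fraction of the time. We remove this assumption and attain the regret of an oracle that is told the change points. Our algorithm, SPARK, takes only $S$ as input. For every $\delta$, with probability at least $1-\delta$, its regret is at most an absolute constant times
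\[
\sum_{i=1}^M\min\Big\{|\T_i|,\sqrt{S|\T_i|}\Big\}+\sqrt{ST}\,\ln(1/\delta).
\]
The sum never exceeds $\sqrt{SMT}$ and can be polynomially smaller. It is optimal for each individual profile of segment lengths, and the deviation term is optimal as well. Published parameter-free guarantees lose a factor of at least $\sqrt{\log T}$ against this benchmark. The result also allows history-dependent drift inside the segments. The main tool is a self-exciting schedule of sequential tests that pools evidence across many short segments.
\end{abstract}

\section{Introduction}

\IEEEPARstart{F}{ederated} knowledge distillation (FedKD) lets clients with different models train together. To save bandwidth, a client sparsifies its gradient by a rule such as Top-$K$, Random-$K$, or Periodic-$K$. The best rule depends on the model, the device, and the stage of training. Liu et al.~\cite{liu} therefore cast its selection as a non-stationary multi-armed bandit (MAB) and introduced the ASCEND algorithm. Their Theorem~2 states that its regret is $O(\sqrt{MT})$ when the $T$ rounds split into $M$ stationary segments $\T_1,\dots,\T_M$.

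This guarantee has two limitations. First, it assumes that each strategy is selected in at least a constant fraction $\pi_{\min}$ of every initial stretch of every segment \cite[Assumption~8]{liu}. The intermediate bound in terms of $\sum_i\sqrt{|\T_i|}$ in \cite[Lemma~3]{liu} uses the same assumption. If one strategy is worse than the best by $\Delta$ throughout, the assumption itself forces regret at least $\pi_{\min}\Delta T$. Second, the rate $\sqrt{MT}$ charges every segment as though it had average length. An oracle that restarts a minimax bandit algorithm~\cite{ab} at each change point has expected regret of order
\begin{equation}\label{eq:Phi}
\Phi=\sum_{i=1}^M\phi(|\T_i|),\qquad \phi(n)=\min\{n,\sqrt{Sn}\},
\end{equation}
where $S$ is the number of strategies. With one long segment and $\sqrt T$ segments of bounded length, $\Phi$ is of order $\sqrt{ST}$, while $\sqrt{SMT}$ is of order $\sqrt S\,T^{3/4}$. Algorithms that need no sampling assumption are known~\cite{ago,sk}, but their bounds exceed $\Phi$ by at least logarithmic factors.

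\textbf{Key Question}: Can a client that knows nothing about the segments match the oracle rate $\Phi$ up to an absolute constant, for every profile of segment lengths?

There are two obstacles. First, changes must be sought at about $\log T$ time scales, and standard schedules allow each scale to spend the whole exploration budget. Second, a short segment can cause a loss well above its allowance $\phi(|\T_i|)$ and still hold too little evidence to justify a restart. Evidence must then be pooled over many irregularly spaced segments, most of which a sparse schedule never visits.

We answer the question affirmatively with Self-exciting Probing for Adaptive Restarts in federated Knowledge distillation (SPARK). Its tests stop early enough that their costs form a convergent series over the scales. A successful test triggers further tests of the same strategy. These cascades die out in a stationary environment and grow when too much reward is being missed. The contributions are the following.
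\begin{itemize}
\item \textbf{Oracle Rate with High Probability}. With probability at least $1-\delta$, SPARK has regret $O(\Phi+\phi(T)\ln(1/\delta))$ (Theorem~\ref{thm:main}). It does not know $M$, $T$, or $\delta$. There is no condition on sampling frequencies, gaps, or segment lengths.
\item \textbf{Drift Within Segments}. The means may drift inside a segment, even in response to earlier choices. For arbitrary deterministic drift we obtain a log-free bound in terms of local variation (Corollary~\ref{cor:drift}).
\item \textbf{Optimality}. Standard change-of-measure arguments show that neither term of the bound can be improved (Theorem~\ref{thm:lower}). Thus, for every profile, not knowing the change points costs only a constant factor in minimax regret.
\end{itemize}

Section~II discusses earlier work, and Section~III sets up the model. Section~IV gives the algorithm and its guarantees, and Section~V concludes. All proofs are in the Appendix.

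\section{Related Work}

We discuss adaptive compression, non-stationary bandits, and bounds that depend on segment lengths.

\subsection{Adaptive Gradient Compression}
Han et al.~\cite{han} tune the sparsity of a fixed compressor by online learning. ASCEND~\cite{liu} selects among different compressors, using an $\epsilon$-greedy rule with exponential moving averages. We keep its bandit formulation and its notion of regret, and replace the selection rule.

\subsection{Non-Stationary Bandits}
When $M$ is known, EXP3.S~\cite{acfs} and discounted or sliding-window UCB~\cite{gm} can be tuned to it. Methods built on change detectors need the changes to be far enough apart, as in the recent work~\cite{dal}. AdSwitch~\cite{ago} achieves expected regret $O(\sqrt{SMT\log T})$ without knowing $M$. Chen et al.~\cite{chen} and Wei and Luo~\cite{wl} obtain this rate, up to logarithms, in more general models. Abbasi-Yadkori et al.~\cite{agl} count only changes of the best arm, at a cost of $\log^2(ST)$. Zhang~\cite{zhang} recently obtained switching regret $O(\sqrt{SMT}\log^4T)$ against an oblivious adversary with $M$ unknown.

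Several parts of SPARK come from this literature. Random exploration at dyadic scales with square-root probabilities appears in~\cite{ago,chen,wl}. Wei and Luo~\cite{wl} use doubling blocks, and restart when rewards are too high or too low relative to an optimistic estimate. Our stopping boundary is in the spirit of the confidence widths of MOSS~\cite{ab}. The intensity that drives our schedule resembles a Hawkes process~\cite{hawkes} and the Shiryaev--Roberts statistic~\cite{roberts}, and we analyze it with the classical ballot argument.

\subsection{Bounds That Depend on Segment Lengths}
With full information, log-free bounds of order $\sum_i\sqrt{|\T_i|}$ are due to Panigrahy and Popat~\cite{pp} and Pasteris et al.~\cite{reset}. With bandit feedback, the closest result is that of Suk and Kpotufe~\cite{sk}. They bound the expected regret by $O(\log^3T\sum_i\sqrt{S\ell_i})$, where the $\ell_i$ are the lengths of their significant phases, and remark that the leading factor can be lowered to $\log S\,\log^{3/2}(ST)$. Their phases ignore changes that leave some arm nearly optimal, so their bound can be smaller than ours on such instances. In terms of the stationary segments used in~\cite{liu}, we know of no published bandit algorithm whose regret is $O(\Phi)$, even in expectation and for $S=2$.

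\section{System Model and Preliminaries}

This section defines the selection problem of one client and recalls the stationary algorithm used as a subroutine.

\subsection{Strategy Selection and Regret}
Fix a client and omit its index. It has a set $\mathcal S$ of $S\ge2$ strategies. In round $t$, each $s\in\mathcal S$ has a mean $\mu_t(s)\in[0,1]$ that is determined by the history before that round. The client selects $s_t$ and observes a reward $\mathcal G_t\in[0,1]$ whose conditional mean, given the history and $s_t$, is $\mu_t(s_t)$. In~\cite{liu} the reward is a loss improvement per unit time, clipped to $[\mathcal G_{\min},\mathcal G_{\max}]$. In those units, our bounds are multiplied by $\mathcal G_{\max}-\mathcal G_{\min}$. The regret is the random variable
\begin{equation}
\R_T=\sum_{t=1}^T\big(\mu_t^*-\mu_t(s_t)\big),\qquad \mu_t^*=\max_{s}\mu_t(s).
\end{equation}

The client rounds each reward at random to $X_t\sim\mathrm{Bernoulli}(\mathcal G_t)$ and uses only this \emph{observation}. Given the history and $s_t$, it is Bernoulli with mean $\mu_t(s_t)$.

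The function $\phi$ in \eqref{eq:Phi} is increasing and subadditive, and $\sqrt2\,\phi(n)\le\phi(2n)\le2\phi(n)$. Subadditivity and the Cauchy--Schwarz inequality give $\phi(T)\le\Phi\le\sqrt{SMT}$. The letter $c$ denotes an absolute constant that may change from line to line.

\subsection{Base Learner}
We use the polynomial INF policy of Audibert and Bubeck~\cite{ab}; see also \cite[Ch.~5]{bcb}. Suppose it is tuned to a horizon $N$ and faces reward vectors in $[0,1]^S$ chosen by a possibly adaptive adversary. Then the expected total reward of any fixed arm exceeds that of the policy by at most $c\sqrt{SN}$. The same holds up to any stopping time bounded by $N$, because the adversary may give all arms equal rewards afterwards.

\section{Strategy Selection with Self-Exciting Probing}

We first describe SPARK and then bound its regret.

\subsection{Algorithm Design}
Let $B\ge16$ be an absolute constant, fixed in Lemma~\ref{lem:false}, and put
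\begin{equation}
\Gamma=(16S)^{20},\qquad \epsilon_n=B\sqrt{S/n}.
\end{equation}

\subsubsection{Blocks and Reference Level}
Time is divided into blocks with planned lengths $N=1,2,4,\dots$. An alarm ends the current block at once and resets $N$ to $1$. Each block runs a fresh base learner with horizon $N$. If $N<B^2S$, the base learner plays every round and no alarm is raised.

Blocks with $N\ge B^2S$ are \emph{monitored}. In such a block, tests may use the even-numbered rounds, counted from the start of the block. The base learner plays, and learns from, all other rounds. The preceding block had at least $N/4$ base rounds. If $\bar X$ is the average of its first $N/4$ base observations, the \emph{reference level} of the monitored block is
\begin{equation}\label{eq:U}
U=\min\{1,\bar X+\epsilon_N\}.
\end{equation}

\subsubsection{Sequential Tests}
A \emph{track} is a pair $(s,n)$, where $s\in\mathcal S$ and $n$ is a power of two with $B^2S\le n\le N$. Thus $\epsilon_n\le1$. The track divides the block into $D=N/n$ consecutive \emph{cells} of length $n$. A test on one of these cells collects at most $n/8$ observations $X^{(1)},X^{(2)},\dots$ of strategy $s$ during the cell, and computes
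\[
W_k=\sum_{l=1}^k\big(X^{(l)}-U-\epsilon_n\big).
\]
It stops and fails as soon as $W_k\le-4k^{1/4}\epsilon_n^{-1/2}$. If it reaches $k=n/8$, it passes if and only if $W_k\ge0$. Each even round is given to an unfinished test with the shortest cell, if there is one, with ties broken in a fixed order. Tests do not share observations.

\subsubsection{Self-Exciting Schedule}
At the start of cell $j$ of track $(s,n)$, the client draws a \emph{seed} $\zeta_j\sim\mathrm{Bernoulli}(p_n)$, where $p_n=\sqrt{n/N}$. It then computes the intensity
\begin{equation}\label{eq:intensity}
\Lambda_j=\zeta_j+\Gamma\sum_{l<j}\frac{\xi_l\Lambda_l}{(j-l)^2}.
\end{equation}
Here $\xi_l=1$ if cell $l$ of the same track was tested and passed, and $\xi_l=0$ otherwise. Cell $j$ is tested if and only if $\Lambda_j\ge1$. A pass multiplies the intensity by $\Gamma$, while moving $\gamma$ cells ahead divides it by only $\gamma^2$. A few passes therefore carry the search across a long gap.

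\subsubsection{Alarms}
An alarm is raised at the end of a round in any of three cases.
\begin{itemize}
\item \textbf{Evidence:} cell $j$ of a track with $D$ cells ends, and $\Gamma\xi_j\Lambda_j\ge(16SD)^2$.
\item \textbf{Overload:} a cell ends while its test is unfinished.
\item \textbf{Shortfall:} the sum of $U-X_t$ over all rounds of the block so far is at least $B^2\sqrt{SN}$.
\end{itemize}
Algorithm~\ref{alg} collects these steps.

\begin{algorithm}[t]
\caption{SPARK (one client)}\label{alg}
$N\leftarrow1$\;
\While{training continues}{
Start a fresh base learner with horizon $N$ and discard all tracks\;
\lIf{$N\ge B^2S$}{compute $U$ by \eqref{eq:U} and create the tracks}
\For{$t=1$ \KwTo $N$}{
For each cell that starts now, compute \eqref{eq:intensity} and open a test if $\Lambda_j\ge1$\;
\leIf{$t$ is even and some test is unfinished}{serve one with the shortest cell}{play the base learner}
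\lIf{an alarm is raised}{leave the block}
}
\leIf{an alarm was raised}{$N\leftarrow1$}{$N\leftarrow2N$}
}
\end{algorithm}

\subsection{Algorithm Analysis}
We use a single assumption. It contains the piecewise-stationary model of \cite[Assumption~6]{liu} as the case $\mu_t(s)=m_i(s)$.

\begin{asm}[Approximately Piecewise Stationary Reward]\label{asm}
There are a deterministic partition of $\{1,\dots,T\}$ into intervals $\T_1,\dots,\T_M$ and deterministic numbers $m_i(s)\in[0,1]$ such that, almost surely,
\begin{equation}
m_i(s)-\sqrt{S/|\T_i|}\le\mu_t(s)\le m_i(s)\qquad\text{for all } i,\ t\in\T_i,\ s\in\mathcal S.
\end{equation}
\end{asm}

We consider only blocks that start by round $T$. A block of planned length $N$ starts $N-1$ rounds after the last reset, so $N\le T$ and the block ends before round $2T$. To let it finish, we append a stationary segment $\T_{M+1}=\{T+1,\dots,2T\}$, which does not affect $\R_T$. For an interval $J$, let
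\[
\Phi(J)=\sum_{i=1}^{M+1}\phi(|\T_i\cap J|).
\]
Then $\Phi([1,2T])\le2\Phi$.

The first lemma gives the accuracy and the cost of a test.

\begin{lem}[Sequential Test]\label{lem:test}
Run a test with cell length $n$ to completion on independent Bernoulli$(\mu)$ observations.
\begin{enumerate}
\item[(a)] If $\mu\ge U+2\epsilon_n$, it passes with probability at least $3/4$.
\item[(b)] If $\mu=U-g$ with $g\ge0$, it passes with probability at most $1/(4\Gamma)$. Its expected number of observations is at most $11\,\epsilon_n^{-2}(1+g/\epsilon_n)^{-4/3}$.
\end{enumerate}
\end{lem}
Because the exponent $4/3$ exceeds one, a strategy with gap $g$ is costly only at the few scales with $\epsilon_n\approx g$. This removes the first obstacle.

Call a monitored block \emph{clean} if its planned rounds and the rounds of its predecessor all lie in one segment.

\begin{lem}[False Alarms]\label{lem:false}
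Let Assumption~\ref{asm} hold, and let $B$ be a sufficiently large absolute constant. Condition on the history at the start of any block. The probability that this block is followed by a clean block that raises an alarm is at most $1/100$.
\end{lem}
A constant false-alarm probability will suffice, because the cost of the blocks grows geometrically between restarts.

The next lemma charges intervals that contain a change point to $\Phi$.

\begin{lem}[Charging to Segments]\label{lem:charge}
Let $\mathcal W$ be a family of subintervals of an interval $J\subseteq[1,2T]$, each meeting at least two segments. Suppose each $W\in\mathcal W$ has a label $L(W)\ge S$ that is a power of two and satisfies $L(W)\le|W|\le2L(W)$. Suppose also that no round lies in more than two intervals with the same label. Then
\[
\sum_{W\in\mathcal W}\sqrt{S\,L(W)}\le c\,\Phi(J).
\]
\end{lem}

The central lemma bounds the reward that is missed before an alarm.

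\begin{lem}[Missed Reward]\label{lem:miss}
Let Assumption~\ref{asm} hold, and let $J$ be the interval of rounds actually occupied by a monitored block. Then
\begin{equation}
\sum_{t\in J}(\mu_t^*-U)\le c\,\Phi(J)+c\sqrt{SN}\,(1+Z),
\end{equation}
where $Z\ge0$ is determined by the end of the block. Given the history at the start of the block, $\Pr(Z>z)\le e^{-z}$ for all $z\ge0$.
\end{lem}
Lemma~\ref{lem:miss} holds however the changes are arranged, and it does not require any single change to be detected. This removes the second obstacle. Together, the lemmas give the main result.

\begin{thm}[Regret Upper Bound of SPARK]\label{thm:main}
There is an absolute constant $C$ such that, for all $S\ge2$, $T\ge1$, and $\delta\in(0,1)$, under Assumption~\ref{asm}, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\R_T\le C\sum_{i=1}^M\min\Big\{|\T_i|,\sqrt{S|\T_i|}\Big\}+C\min\big\{T,\sqrt{ST}\big\}\ln\frac1\delta .
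\end{equation}
In particular, $\E\R_T\le2C\Phi\le2C\sqrt{SMT}$.
\end{thm}

For the three strategies of~\cite{liu}, the last inequality gives the rate $O(\sqrt{MT})$ with no sampling assumption. Since SPARK does not depend on the partition, the theorem may be applied to the most favorable one. This extends it to arbitrary drift.

\begin{cor}[Local Variation]\label{cor:drift}
Let the means be deterministic and otherwise arbitrary. Partition $\{1,\dots,T\}$ into any intervals $I_1,\dots,I_k$, and let $V_j$ be the sum of $\max_s|\mu_{t+1}(s)-\mu_t(s)|$ over $t,t+1\in I_j$. Then \eqref{eq:main} holds with its first sum replaced by
\[
\sum_{j=1}^k\Big(\phi(|I_j|)+2(SV_j)^{1/3}|I_j|^{2/3}\Big).
\]
\end{cor}

Both terms in \eqref{eq:main} are necessary. The arguments are those of \cite{acfs} and of \cite{gl}, \cite[Ch.~17]{ls}, and we include them for completeness.

\begin{thm}[Lower Bounds]\label{thm:lower}
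\leavevmode
\begin{enumerate}
\item[(a)] For every partition $\T_1,\dots,\T_M$ and every policy, even one that knows the partition, some Bernoulli instance that is stationary on each $\T_i$ has $\E\R_T\ge\Phi/32$.
\item[(b)] Suppose a policy has $\E\R_T\le A\sqrt{ST}$ on all stationary Bernoulli instances. For every $\delta\in(0,1/4)$, on one such instance,
\[
\Pr\Big(\R_T\ge\min\Big\{\frac T8,\ \frac{\sqrt{ST}}{64A}\ln\frac1{4\delta}\Big\}\Big)\ge\delta .
\]
\end{enumerate}
\end{thm}

\section{Conclusion}
A client that knows only its set of compression strategies can match the change-point oracle up to an absolute constant, for every profile of segment lengths and with an optimal exponential tail. The sampling assumption of~\cite{liu} and the logarithmic factors of earlier parameter-free algorithms are both unnecessary. The contribution is theoretical: the constants are large, and we have not evaluated SPARK experimentally. Our proof does not cover the significant phases of~\cite{sk} or adversarial rewards, which are natural next settings for a bound of this form.

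\appendix

We realize the randomness of each block as follows. Every cell of every track has its own seed and its own sequence $u_1,u_2,\dots$ of uniform variables on $[0,1]$. All of these are independent of each other and of the past. If the test of that cell takes its $k$th observation in round $t$, then $X_t=\mathbb I\{u_k\le\mu_t(s)\}$. A base round uses a fresh uniform variable $u$, and the reward vector faced by the base learner is $(\mathbb I\{u\le\mu_t(s)\})_{s\in\mathcal S}$. The rest of the round's history is drawn from its conditional law given $X_t$. Each uniform variable is used at most once and is selected before it is seen, so the law of the process is unchanged.

Tests are \emph{monotone}: increasing the observations cannot make a test stop earlier or turn a pass into a failure.

\subsection{Proof of Theorem~\ref{thm:main}}

\subsubsection{Proof of Lemma~\ref{lem:test}}
\begin{proof}
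Write $\epsilon=\epsilon_n$. The increments of $W$ have mean at least $\epsilon$ in case (a) and at most $-\epsilon$ in case (b). By Hoeffding's inequality, the unstopped sum $W_{n/8}$ is on the wrong side of zero with probability at most
\[
e^{-2(n/8)\epsilon^2}=e^{-B^2S/4}\le e^{-64S}\le\frac1{4\Gamma}\le\frac18 .
\]
This proves the first claim of (b).

For (a), it remains to bound the probability of an early failure. Such a failure at step $k$ implies
\[
|W_k-\E W_k|\ge b_k:=k\epsilon+4k^{1/4}\epsilon^{-1/2}.
\]
The H\'ajek--R\'enyi inequality~\cite{hr} states that, for independent increments of variance at most $v$ and positive nondecreasing $b_k$, this happens for some $k$ with probability at most $\sum_kv/b_k^2$. Here $v=1/4$ and $b_k=(x+4x^{1/4})/\epsilon$ at $x=k\epsilon^2$. The probability is therefore at most
\[
\frac14\int_0^\infty\frac{dx}{(x+4x^{1/4})^2}\le\frac14\Big(\int_0^4\frac{dx}{16\sqrt x}+\int_4^\infty\frac{dx}{x^2}\Big)=\frac18 .
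\]

For the second claim of (b), let $\nu$ be the number of observations. The increments are at least $-2$ and $\epsilon\le1$, so
\[
W_\nu\ge-4\nu^{1/4}\epsilon^{-1/2}-2\ge-6\nu^{1/4}\epsilon^{-1/2}.
\]
Wald's identity and Jensen's inequality give $(g+\epsilon)\E\nu\le6(\E\nu)^{1/4}\epsilon^{-1/2}$. Hence $\E\nu\le6^{4/3}\epsilon^{-2}(1+g/\epsilon)^{-4/3}$, and $6^{4/3}<11$.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:false}}
\begin{proof}
In this proof, $c$ does not depend on $B$. Let the current block have planned length $N/2$. Its successor can be monitored only if the current block ends without an alarm. Whether that successor would be clean is already determined, so assume that it would be, inside segment $\T_i$.

Write $m(s)=m_i(s)$ and $m^*=\max_sm(s)$. Since $|\T_i|\ge N$, both blocks satisfy $m(s)-\sqrt{S/N}\le\mu_t(s)\le m(s)$. Compare the base learner with a strategy attaining $m^*$. In either block, and up to any stopping time,
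\begin{equation}\label{eq:base}
\E\sum_{\text{base rounds}}\big(m^*-\mu_t(s_t)\big)\le c\sqrt{SN},
\end{equation}
and every term is nonnegative.

\emph{Reference level.} Sum over the first $N/4$ base rounds of the current block, stopping earlier if there is an alarm. If there is none, then
\[
\frac N4|\bar X-m^*|\le\sum\big(m^*-\mu_t(s_t)\big)+\Big|\sum\big(X_t-\mu_t(s_t)\big)\Big|.
\]
The last sum is a stopped martingale with variance at most $N$. With \eqref{eq:base}, the right side has expectation at most $c\sqrt{SN}$. By Markov's inequality, the probability that there is no alarm and $|\bar X-m^*|>\epsilon_N$ is at most $c/B$. We may therefore condition on a history at the start of the clean block for which
\[
m^*\le U\le m^*+2\epsilon_N .
\]
Put $g_s=U-m(s)\ge0$.

\emph{An ideal system.} Run every track with the same seeds and uniform variables, but with observations $\mathbb I\{u_k\le m(s)\}$. Complete all tests and ignore all alarms. The tracks of this ideal system are independent. By monotonicity and induction on $j$, the real values of $\Lambda_j$, of $\xi_j$, and of the number of observations in cell $j$ never exceed the ideal ones.

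In the ideal system, the uniform variables of cell $j$ are independent of $\Lambda_j$. Lemma~\ref{lem:test}(b) gives $\E[\Gamma\xi_j\Lambda_j]\le\E\Lambda_j/4$. Since $\sum_{\gamma\ge1}\gamma^{-2}<2$, induction in \eqref{eq:intensity} gives $\E\Lambda_j\le2p_n$. A cell of track $(s,n)$ is thus tested with probability at most $2p_n$, and its expected number of observations is at most
\begin{equation}\label{eq:work}
22\,p_n\,\epsilon_n^{-2}(1+g_s/\epsilon_n)^{-4/3}.
\end{equation}

\emph{Evidence alarm.} We have $\E[\Gamma\xi_j\Lambda_j]\le1/2$. By Markov's inequality and a union bound, this alarm has probability at most
\[
S\sum_{D=1,2,4,\dots}\frac{D/2}{(16SD)^2}=\frac1{256S}\le\frac1{512}.
\]

\emph{Overload alarm.} Suppose a test on a cell $I$ of length $n$ is unfinished when $I$ ends. Then all $n/2$ even rounds of $I$ were given to tests on cells of length at most $n$, and these cells lie inside $I$. For each track with cell length $n'\le n$, let $Y$ be $8/n$ times its ideal number of observations in the cells inside $I$. These variables are independent and lie in $[0,1]$, and the overload forces $\sum Y\ge4$. By \eqref{eq:work},
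\[
\sum\E Y\le\frac8n\sum_{n'\le n}S\,\frac n{n'}\cdot22\sqrt{\frac{n'}N}\,\frac{n'}{B^2S}\le\frac c{B^2}\sqrt{\frac nN}.
\]
The Chernoff bound gives
\[
\Pr\Big(\sum Y\ge4\Big)\le\Big(\frac e4\sum\E Y\Big)^4\le\frac c{B^8}\Big(\frac nN\Big)^2.
\]
There are $N/n$ intervals $I$ of length $n$. Summing over them and over $n$ bounds the probability of this alarm by $c/B^8$.

\emph{Shortfall alarm.} Consider the sum of the nonnegative terms $U-\mu_t(s_t)$ over the block. By \eqref{eq:base}, base rounds contribute at most $(2B+c)\sqrt{SN}$ in expectation. An observation of $s$ by a test contributes at most $g_s+\sqrt{S/N}$. We have $(N/n)p_n/\epsilon_n=\sqrt{N/S}/B$. By \eqref{eq:work}, test rounds therefore contribute in expectation at most
\[
\sqrt{SN}+\frac{22}B\sqrt{\frac NS}\sum_s\sum_n\frac{g_s/\epsilon_n}{(1+g_s/\epsilon_n)^{4/3}}\le c\sqrt{SN}.
\]
For the last step, note that if $g_s>0$, the numbers $x=g_s/\epsilon_n$ form a geometric sequence with ratio $\sqrt2$. Each term is at most $\min\{x,x^{-1/3}\}$, so the inner sum is at most $c$.

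The sum of $\mu_t(s_t)-X_t$ over the block has expected absolute value at most $\sqrt N$. Markov's inequality at the last round of the block now bounds the probability of a shortfall alarm by $(2B+c)/B^2$.

The total probability is at most $1/512+c/B$, which is at most $1/100$ for large $B$.
\end{proof}

From now on $B$ is fixed, and $c$ may depend on it.

\subsubsection{Proof of Lemma~\ref{lem:charge}}
\begin{proof}
Let $J_i=J\cap\T_i$. An interval $W$ with label $L$ satisfies $\sqrt{SL}\le\sqrt{S/L}\sum_i|W\cap J_i|$. If $W$ meets $J_i$, it contains an endpoint of $J_i$. Hence $W\cap J_i$ lies in the first or last $2L$ rounds of $J_i$, and
\[
\sum_W\sqrt{S\,L(W)}\le2\sum_i\sum_{L\ge S}\sqrt{S/L}\,\min\{|J_i|,4L\},
\]
where $L$ runs over powers of two. The inner sum is at most $c|J_i|$ because $L\ge S$. Splitting it at $L=|J_i|$ into two geometric series shows that it is also at most $c\sqrt{S|J_i|}$.
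\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:miss}}
\begin{proof}
Condition on the history at the start of the block, so that $U$ is fixed. Number the planned rounds $1,\dots,N$, shifting the segments accordingly, and let $\tau$ be the last round played. For $0\le t\le N$, define the deterministic quantities
\[
H(t)=\sum_i|\T_i\cap[1,t]|\,\big(\max_sm_i(s)-U\big),\qquad \Phi_t=\Phi([1,t]).
\]
The sum in the lemma is at most $H(\tau)$. We fix $t$ and bound $\Pr(\tau>t)$.

\emph{Step 1: marked cells.} For each nonempty $J_i=\T_i\cap[1,t]$, let $s^i$ maximize $m_i$, and put
\[
\Delta_i=m_i(s^i)-\min\big\{1,\sqrt{S/|\T_i|}\big\}-U\le1 .
\]
The mean of $s^i$ is at least $U+\Delta_i$ throughout $J_i$. The contribution of $J_i$ to $H(t)$ is at most $|J_i|\Delta_i+\phi(|J_i|)$. The terms $|J_i|\Delta_i$ with $\Delta_i<2\epsilon_N$ add up to at most $2B\sqrt{SN}$.

For every other $i$, let $n$ be the smallest power of two with $2\epsilon_n\le\Delta_i$. Then $B^2S\le n\le N$ and $\Delta_i\le3\epsilon_n$. \emph{Mark} the cells of track $(s^i,n)$ that lie inside $J_i$. Each marked cell accounts for $n\Delta_i\le3B\sqrt{SN}\,p_n$. At most $\min\{|J_i|,2n\}$ rounds of $J_i$ are left over, and they account for at most
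\[
\min\big\{|J_i|,\ 3\epsilon_n\sqrt{2n|J_i|}\big\}\le5B\phi(|J_i|).
\]
Let $\Pi$ be the sum of $p_n$ over all marked cells. We have shown that
\begin{equation}\label{eq:H}
H(t)\le3B\sqrt{SN}\,\Pi+c\,\Phi_t+2B\sqrt{SN}.
\end{equation}

Call a marked cell \emph{good} if its test would pass on the observations $\mathbb I\{u_k\le U+2\epsilon_n\}$. By Lemma~\ref{lem:test}(a), each marked cell is good with probability at least $3/4$. These events are independent of each other and of the seeds. On $\{\tau>t\}$ there is no overload by round $t$. By monotonicity, every good cell that is tested then passes.

\emph{Step 2: seeds that force an alarm.} Let $y(\gamma)=\gamma^{1/4}/(16S)$. Since $y^8\le e^{8y}\le\Gamma^y$,
\begin{equation}\label{eq:y}
(16S\gamma)^2=\Gamma^{1/2}y(\gamma)^8\le\Gamma^{1/2+y(\gamma)}.
\end{equation}
Fix a track with $D$ cells, and let $j_1<\dots<j_k$ be its good cells. Put $\gamma_l=j_{l+1}-j_l$ for $l<k$, and $\gamma_k=D$. Define a walk by
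\[
P_1=0,\qquad P_{l+1}=P_l+\tfrac12-y(\gamma_l)\quad(1\le l\le k).
\]
Call cell $j_a$ \emph{decisive} if $P_l\ge P_a$ for all $a\le l\le k+1$.

On $\{\tau>t\}$, no decisive cell has seed $1$. Suppose to the contrary that $j_a$ does. We claim that $\Lambda_{j_l}\ge\Gamma^{P_l-P_a}\ge1$ for $a\le l\le k$. This holds for $l=a$. If it holds for $l$, then cell $j_l$ is tested and passes. For $l<k$, \eqref{eq:intensity} and \eqref{eq:y} then give
\[
\Lambda_{j_{l+1}}\ge\Gamma\gamma_l^{-2}\Lambda_{j_l}\ge\Gamma^{1/2-y(\gamma_l)}\Lambda_{j_l},
\]
which proves the claim. Finally, $P_{k+1}\ge P_a$ gives
\[
\Gamma\xi_{j_k}\Lambda_{j_k}\ge\Gamma^{1+P_k-P_a}\ge\Gamma^{1/2+y(D)}\ge(16SD)^2 .
\]
So an evidence alarm is raised by round $t$, a contradiction.

\emph{Step 3: counting decisive cells.} Let $Q_a=\min_{l\ge a}P_l$. This sequence is nondecreasing, with $Q_1\le0$ and $Q_{k+1}=P_{k+1}$. If $Q_{a+1}>Q_a$, then $Q_a=P_a$. In that case $j_a$ is decisive and $Q_{a+1}-Q_a\le P_{a+1}-P_a\le1/2$. The number of decisive cells is therefore at least $2P_{k+1}=k-2\sum_ly(\gamma_l)$.

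Since $y$ is subadditive, $\sum_{l<k}y(\gamma_l)$ is at most the sum of $y$ over the distances between consecutive \emph{marked} cells of the track. A distance of one contributes $y(1)\le1/32$. Call a distance $\gamma\ge2$ a \emph{gap}. If the track has $k'$ marked cells, its number of decisive cells is at least
\[
k-\frac{k'}{16}-2y(D)-2\sum_{\text{gaps}}y(\gamma).
\]
This also holds when $k=0$, and $k$ is the only random term.

Given the set of good cells, the probability that all decisive cells have seed $0$ is at most $\exp(-\sum_{\text{decisive}}p_n)$. For each marked cell,
\[
\E\,e^{-p_n\mathbb I\{\text{good}\}}\le1-\tfrac34(1-e^{-p_n})\le e^{-3p_n/8}.
\]
Since $3/8-1/16\ge1/4$, independence gives
\begin{equation}\label{eq:surv}
\Pr(\tau>t)\le\exp\Big(-\frac\Pi4+2\sum_{\text{tracks}}p_n\,y(D)+2\sum_{\text{tracks}}\sum_{\text{gaps}}p_n\,y(\gamma)\Big).
\end{equation}

\emph{Step 4: charging the gaps.} Because $p_n=D^{-1/2}$, the middle term in \eqref{eq:surv} is at most $\frac18\sum_{d\ge0}2^{-d/4}<1$.

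For the last term, fix a strategy $s$ and an integer $r\ge1$. Consider the gaps with $2^r\le\gamma<2^{r+1}$ in all tracks $(s,n)$. To each one, attach the interval $W$ that runs from the start of the earlier marked cell to the end of the later one, and give it the label $L=2^rn$. Then $L\ge S$ and $L\le|W|=(\gamma+1)n\le2L$. The marked cells inside one segment are contiguous, so $W$ meets two segments. Intervals with the same label come from the same track and cover each round at most twice. Lemma~\ref{lem:charge} gives $\sum\sqrt{SL}\le c\,\Phi_t$. Moreover,
\[
p_n\,y(\gamma)\le\frac{2^{-r/4}}{S}\cdot\frac{\sqrt{SL}}{\sqrt{SN}}.
\]
Summing over $r$ and $s$ bounds the last term in \eqref{eq:surv} by $c\,\Phi_t/\sqrt{SN}$.

\emph{Step 5: stopping.} Combining Step~4 with \eqref{eq:H} and \eqref{eq:surv}, there is an absolute constant $c_1$ such that, for all $0\le t\le N$,
\[
\Pr(\tau>t)\le e^{-F(t)},\qquad F(t)=\frac{H(t)-c_1\Phi_t}{12B\sqrt{SN}}-2 .
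\]
Let $Z=\max\{0,F(\tau-1)\}$. If $Z>z$, then $\tau>t_z$, where $t_z$ is the first $t$ with $F(t)>z$. As $t_z$ is deterministic, $\Pr(Z>z)\le e^{-z}$. Finally,
\[
H(\tau)\le H(\tau-1)+1\le c_1\Phi(J)+12B\sqrt{SN}\,(Z+2)+1. \qedhere
\]
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Index by $b$ the blocks that start by round $T$. Let block $b$ have planned length $N_b$ and occupy the interval $J_b$. Put
\[
w_b=\phi(N_b),\qquad \bar w=\phi(T),\qquad \Sigma=\sum_bw_b,\qquad \ell=\ln(4/\delta).
\]
Each $w_b$ is known at the start of block $b$, and $w_b\le\bar w\le\Phi$.

\emph{Regret in terms of $\Sigma$.} An unmonitored block has regret at most $N_b\le Bw_b$. In a monitored block, $w_b=\sqrt{SN_b}$, and we write
\[
\mu_t^*-\mu_t(s_t)=(\mu_t^*-U)+(U-X_t)+\big(X_t-\mu_t(s_t)\big).
\]
Lemma~\ref{lem:miss} bounds the sum of the first terms, with a variable $Z_b$. Set $Z_b=0$ for unmonitored blocks. By the shortfall rule, the second terms add up to at most $B^2w_b+1$.

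The third terms, taken over all monitored blocks, form a martingale with at most $2T$ increments, each of range one. By the Azuma--Hoeffding inequality, their sum is at most $\sqrt{T\ell}\le\bar w\ell$ with probability at least $1-\delta/4$.

Each $J_b$ meets at most two segments that it does not contain. Hence $\sum_b\Phi(J_b)\le2\Sigma+2\Phi$. The regret in every round is nonnegative, so on the event above,
\begin{equation}\label{eq:total}
\R_T\le c\Big(\Phi+\Sigma+\sum_bw_bZ_b\Big)+\bar w\ell .
\end{equation}

Given the history at the start of block $b$, we have $\E e^{Z_b/2}\le2$. Jensen's inequality then gives $\E e^{w_bZ_b/(2\bar w)}\le e^{w_b/\bar w}$. The partial products of $\exp\big(w_b(Z_b/2-1)/\bar w\big)$ thus form a supermartingale. By Markov's inequality, with probability at least $1-\delta/4$,
\begin{equation}\label{eq:Z}
\sum_bw_bZ_b\le2\Sigma+2\bar w\ell .
\end{equation}

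\emph{Bounding $\Sigma$.} Between two resets, the weights grow by a factor of at least $\sqrt2$ per block, so their sum is at most four times the last one. Therefore
\begin{equation}\label{eq:Sigma}
\Sigma\le4\bar w+4\sum_{b\text{ raises an alarm}}w_b .
\end{equation}

For a monitored block of planned length $N$ that is not clean, let $W$ be the union of its planned rounds and its predecessor. This interval has length $3N/2$ and meets two segments. Give it the label $N$. Blocks with the same planned length $N$ start at least $N$ rounds apart, so their intervals cover each round at most twice. By Lemma~\ref{lem:charge} with $J=[1,2T]$, all such blocks have total weight at most $c\,\Phi$.

Let $E_b$ indicate that block $b+1$ starts by round $T$, is clean, and raises an alarm. Since $w_{b+1}\le2w_b$, the clean blocks that raise an alarm have total weight at most $2\sum_bw_bE_b$. By Lemma~\ref{lem:false}, given the history at the start of block $b$,
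\[
\E\,e^{w_bE_b/\bar w}\le1+\frac{e-1}{100}\cdot\frac{w_b}{\bar w}\le e^{w_b/(50\bar w)}.
\]
The value of $E_b$ is known at the start of block $b+2$. We can therefore apply the supermartingale argument separately to odd and to even $b$. With probability at least $1-\delta/2$,
\[
\sum_bw_bE_b\le\Sigma/50+2\bar w\ell .
\]
On this event, \eqref{eq:Sigma} gives $\Sigma\le4\bar w+c\,\Phi+\frac8{50}\Sigma+16\bar w\ell$. Since $\Sigma$ is finite, $\Sigma\le c(\Phi+\bar w\ell)$.

Inserting this and \eqref{eq:Z} into \eqref{eq:total} gives $\R_T\le c(\Phi+\bar w\ell)$ with probability at least $1-\delta$. This is \eqref{eq:main}, because $\bar w\ln4\le2\Phi$. Integrating the tail gives $\E\R_T\le C\Phi+C\bar w\le2C\Phi$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:drift}}
\begin{proof}
Call an interval of length $n$ \emph{calm} if the mean of every strategy varies by at most $\sqrt{S/n}$ on it. Split each $I_j$ from left to right into longest calm pieces. The pieces satisfy Assumption~\ref{asm}, with $m_i(s)$ the maximum of $\mu_t(s)$ on the piece. The last piece of $I_j$ contributes at most $\phi(|I_j|)$ to $\Phi$.

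Any other piece, of length $n$, stops being calm when the next round is added. The variation $v$ of this extended piece thus exceeds $\sqrt{S/(2n)}$, and
\[
\sqrt{Sn}=S^{1/3}n^{2/3}(S/n)^{1/6}\le2(Sv)^{1/3}n^{2/3}.
\]
These variations add up to at most $V_j$, and the lengths to at most $|I_j|$. H\"older's inequality bounds the total contribution of these pieces by $2(SV_j)^{1/3}|I_j|^{2/3}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
(a) In a segment of length $n$, give a uniformly random strategy the mean $\frac12+\Delta$, where $\Delta=\frac18\min\{1,\sqrt{S/n}\}$. Give the others the mean $\frac12$. Make these choices independently across segments.

Condition on the history before the segment, and let $T_s$ count the selections of $s$ in it. Let $\E_s$ denote expectation when $s$ is the better strategy, and $\E_0$ when all means are $\frac12$. The Kullback--Leibler divergence of the law under $\E_0$ from the law under $\E_s$ is
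\[
-\tfrac12\ln(1-4\Delta^2)\,\E_0T_s\le4\Delta^2\,\E_0T_s .
\]
Pinsker's inequality gives $\E_sT_s\le\E_0T_s+n\Delta\sqrt{2\E_0T_s}$. By Jensen's inequality,
\[
\frac1S\sum_s\E_sT_s\le\frac nS+n\Delta\sqrt{\frac{2n}S}\le\frac{3n}4 .
\]
The expected regret in the segment is thus at least $\Delta n/4=\phi(n)/32$. Summing over the segments shows that some realization of the choices has expected regret at least $\Phi/32$.

(b) Let
\[
\Delta=\min\Big\{\frac14,\ \frac1{32A}\sqrt{\frac ST}\,\ln\frac1{4\delta}\Big\}.
\]
Under the law $\mathbb P$, strategy $1$ has mean $\frac12$ and the others have mean $\frac12-\Delta$. Let $T_s$ now count selections over all $T$ rounds. By the hypothesis, some $s\ne1$ has
\[
\E T_s\le\frac{A\sqrt{ST}}{(S-1)\Delta}\le\frac{2A}\Delta\sqrt{\frac TS}.
\]
Obtain $\mathbb P'$ by raising the mean of $s$ to $\frac12+\Delta$. Each selection of $s$ contributes at most $16\Delta^2$ to the divergence, so $\mathrm{KL}(\mathbb P,\mathbb P')\le\ln\frac1{4\delta}$.

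The Bretagnolle--Huber inequality \cite[Ch.~14]{ls} states that $\mathbb P(E)+\mathbb P'(E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P,\mathbb P')}$ for every event $E$. Hence
\[
\mathbb P(T_1\le T/2)+\mathbb P'(T_1>T/2)\ge2\delta .
\]
One of the two probabilities is at least $\delta$, and each event implies $\R_T\ge\Delta T/2$ in its own instance.
\end{proof}

\end{document}
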